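# Regularization-robust reduced order Hessians for initial value control of fully observed parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that one suitably chosen basis vector makes the accuracy of a reduced order model (ROM) Hessian independent of the regularization parameter. The setting is linear-quadratic control of the initial value on $(0,T)$, continuous in time, with $L^2$ tracking of the whole state and $L^2$ regularization with weight $\beta$. Heinkenschloss and Jando append the gradient to a basis of $k$ eigenvectors and, for symmetric systems, state that this decreases the error in the control. We append instead the solution of one shifted elliptic equation. Let $\lambda$ be the first neglected eigenvalue. For symmetric systems with full terminal observation and $\lambda\ge 1/2+1/T$, the error is then at most $(2\lambda-1)e^{-2\lambda T}$ times that of the basic ROM. For first order perturbations of a symmetric positive definite operator, such as advection-diffusion operators, the relative error in the norm induced by the Hessian is $O(\lambda^{-1/2})$. Both bounds are uniform in $\beta$, the mesh, and the right-hand side. In the worst case, no other augmentation vector gives a relative error of smaller order in $\lambda$.

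**Key words.** optimal control, reduced order models, Hessian approximation, initial value control, parameter robustness

**AMS subject classifications.** 49M05, 65F08, 65M60, 93A15

## 1. Introduction

We derive error bounds for reduced order model (ROM) Hessians of the problem

$$
\min_{s\in\mathbb R^n} J(s)=\int_0^T \tfrac12 y^TQy+d^Ty\,dt+\tfrac12y(T)^TQ_Ty(T)+d_T^Ty(T)+\tfrac12s^TRs, \tag{1.1a}
$$

where the state $y$ is determined by

$$
My'(t)+Ay(t)=f(t),\quad t\in(0,T),\qquad y(0)=s. \tag{1.1b}
$$

Here $M$ and $R$ are symmetric positive definite, $d,f\in L^2(0,T;\mathbb R^n)$, and $d_T\in\mathbb R^n$. We assume throughout that $Q=M$ and $0\preceq Q_T\preceq\tau M$. Except in Corollary 12, $R=\beta M$ with $\beta>0$.

Every product with the Hessian of $J$ costs a forward and a backward solve. Heinkenschloss and Jando [7] project both solves onto $k$ eigenvectors and one additional vector, which they take to be $g=\nabla J(0)$. Their main result [7, Thm. 3] concerns symmetric $A$ and $Q_T=M$. It states that the resulting control is strictly closer to the minimizer $s_*$ than the control $s^{\rm bsc}$ obtained from the eigenvectors alone. It provides no uniform reduction factor, and the analysis for nonsymmetric $A$ is left open in [7, sect. 5].

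We keep the construction and the ROM size $k+1$, and we change the vector. Write $A=S+K$ with $S$ symmetric, take the first $k$ eigenvectors of $(S,M)$, and let $\lambda=\lambda_{k+1}$ be the next eigenvalue. Our augmentation vector is the filtered gradient

$$
g_\beta=(M+2\beta S)^{-1}Mg. \tag{1.2}
$$

Denote the resulting control by $s[g_\beta]$. If $K=0$, $Q_T=M$, and $\lambda\ge1/2+1/T$, then Theorem 3 gives

$$
\|s_*-s[g_\beta]\|_M\le(2\lambda-1)e^{-2\lambda T}\,\|s_*-s^{\rm bsc}\|_M. \tag{1.3}
$$

If $S$ is positive definite and $K$ is of first order relative to $S$ in the sense of (2.1), then Theorem 8 gives, for every $k$,

$$
\|s_*-s[g_\beta]\|_{\nabla^2J}\le C\lambda^{-1/2}\,\|s_*\|_{\nabla^2J}. \tag{1.4}
$$

The constant depends on $T$, $\tau$, $\lambda_1$, and the constants in (2.1), but not on $\beta$, $n$, $k$, or $g$. Theorem 10 shows that in both cases the worst-case order of the relative error is optimal among all augmentations of this basis by one vector.

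The change of vector is needed. For augmentation by $g$, the ratio of the two errors in (1.3) can be arbitrarily close to one. For short horizons it can even exceed one, so [7, Thm. 3] requires an additional hypothesis. Proposition 1 gives a counterexample and a sufficient hypothesis.

The closest work besides [7] is its sequel [8], which places the augmented ROM in an outer iteration for decoupled problems (see [7, sect. 8]). Bashir et al. [1] build ROMs from dominant Hessian eigenvectors, which is effective when few of them matter. For self-adjoint dynamics, Grubišić et al. [5] express the optimal initial value through functions of the generator and evaluate them by rational approximation. The multilevel Hessian preconditioners of Drăgănescu and Dupont [3] need a coarse space that becomes finer as $\beta$ decreases. Mardal, Sogn, and Takacs [9] obtain robustness in $\beta$ for a space-time optimality system with distributed controls. We know of no earlier bound for the ROM Hessians of [7] that is uniform in $\beta$ or covers nonsymmetric $A$.

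Several ideas used below are classical. Correcting a truncated eigenbasis by a static solve is known in structural dynamics as mode acceleration and modal truncation augmentation [2]. The choice (1.2) exploits the exactness of rational Krylov projections for rational functions [6]. Lemma 6 is an elementary case of a square function estimate [10], and Theorem 7 uses parabolic duality as in [11].

Section 2 fixes the notation, and section 3 verifies our assumptions for the model problem of [7]. Section 4 treats decoupled problems. Section 5 treats nonsymmetric problems and proves the lower bounds. Section 6 gives consequences for iterative solvers.

## 2. Optimality conditions and Hessian computations

### 2.1. Full order problem

Derivatives are taken in the $M$ inner product, and $\|x\|_B^2=x^TBx$. In sections 5 and 6 we assume that $S$ is positive definite and that there are $\nu,\omega\ge0$ with

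$$
\max\{|x^TKz|,\,|z^TKx|\}\le\nu\|x\|_M\|z\|_S,\qquad x^TKx\ge-\omega\|x\|_M^2\qquad\text{for all }x,z. \tag{2.1}
$$

The matrix $K$ need not be skew-symmetric.

From now on we use coordinates with respect to $M$-orthonormal eigenvectors of $(S,M)$. Thus $M=I$ and $S=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\le\dots\le\lambda_n$, and the $M$-norm becomes the Euclidean norm $\|\cdot\|$. The first part of (2.1) says that $\|Kz\|$ and $\|K^Tz\|$ are at most $\nu\|z\|_S$. The norm of $L^2(0,T;\mathbb R^n)$ is $\|\cdot\|_{L^2}$, and $H+\beta$ stands for $H+\beta I$.

By [7, sect. 2.1], $\nabla^2J=H+\beta$ and $(H+\beta)s_*=-g$, where

$$
H=\int_0^Te^{-tA^T}e^{-tA}\,dt+e^{-TA^T}Q_Te^{-TA}. \tag{2.2}
$$

Every vector $g$ arises from a suitable $d_T$. Note that $\|s-s_*\|^2_{\nabla^2J}=2(J(s)-J(s_*))$.

### 2.2. ROM Hessian approximation

Let $U$ have orthonormal columns. The ROM Hessian of [7, sect. 2.2] with trial and test basis $U$ is $H_U=U\widehat HU^T$. Here $\widehat H$ is given by (2.2) with $U^TAU$ and $U^TQ_TU$ in place of $A$ and $Q_T$.

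Fix $0\le k<n$ and set

$$
V=[e_1,\dots,e_k],\qquad \Pi=I-VV^T,\qquad \lambda=\lambda_{k+1}.
$$

The basic ROM Hessian is $H^{\rm bsc}=H_V$. For a vector $a$ with $\Pi a\ne0$, define

$$
v=\Pi a/\|\Pi a\|,\qquad \bar\lambda=v^TSv\ge\lambda,\qquad H[a]=H_{[V,v]}. \tag{2.3}
$$

If $\Pi a=0$, let $H[a]=H^{\rm bsc}$. The corresponding controls solve

$$
(H^{\rm bsc}+\beta)s^{\rm bsc}=-g,\qquad (H[a]+\beta)s[a]=-g.
$$

Only the components $i>k$ of $a$ matter. For (1.2) these are $g_i/(1+2\beta\lambda_i)$. They are well defined whenever $\lambda>0$, even if $S$ is indefinite.

For $K=0$ this is the construction of [7, sect. 4]. For $K\neq0$ our basic ROM uses eigenvectors of $S$, whereas [7, sect. 5] uses Jordan vectors of $A$.

## 3. Model problem

The test problem of [7, sects. 3 and 7] is governed by

$$
\partial_ty-\kappa\Delta y+b\cdot\nabla y+\gamma y=f\quad\text{in }(0,1)^3\times(0,T),
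$$

with homogeneous Dirichlet conditions and constants $\kappa>0$, $\gamma\ge0$, $b\in\mathbb R^3$. Take any conforming finite element space. Let $S$ represent diffusion and reaction, and let $K$ represent advection.

Then $K$ is skew-symmetric. The Cauchy–Schwarz inequality gives (2.1) with $\nu=|b|/\sqrt\kappa$ and $\omega=0$ on every mesh. Terminal observation on any subdomain satisfies $Q_T\preceq M$.

By the min-max principle, each $\lambda_j$ is at least the corresponding eigenvalue of the differential operator. These eigenvalues are $\gamma+\kappa\pi^2|m|^2$ with $m\in\{1,2,\dots\}^3$. At most $\pi r^3/6$ such points satisfy $|m|\le r$, and hence

$$
\lambda_{k+1}\ge\gamma+\kappa\,\big(6\pi^2(k+1)\big)^{2/3}. \tag{3.1}
$$

## 4. Augmented ROM Hessians for decoupled problems

In this section $K=0$, $Q_T=M$, and $\lambda>0$. Then $H=\operatorname{diag}(h(\lambda_i))$, where for $\mu>0$

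$$
h(\mu)=\frac{1+\rho(\mu)}{2\mu},\qquad \rho(\mu)=(2\mu-1)e^{-2\mu T}. \tag{4.1}
$$

Moreover, $H[a]=H^{\rm bsc}+h(\bar\lambda)vv^T$. The first $k$ components of all errors below vanish, so we only consider $i>k$.

### 4.1. Augmenting the ROM by $g$

Let $\phi=h/(h+\beta)$. For $a=g$, solving the three linear systems gives

$$
(s_*-s^{\rm bsc})_i=\frac{\phi(\lambda_i)}{\beta}\,g_i,\qquad (s_*-s[g])_i=\frac{\phi(\lambda_i)-\phi(\bar\lambda)}{\beta}\,g_i. \tag{4.2}
$$

**Proposition 1.** *For $\Pi g\ne0$, let $r=\|s_*-s[g]\|/\|s_*-s^{\rm bsc}\|$.*

*(a) For any fixed $T,\beta,\lambda$, there are $A$ and $g$ with $r$ arbitrarily close to $1$.*

*(b) There are $T$, $\beta$, $g$, and a positive definite $A$ with $r>1$.*

*(c) If $\lambda\ge1/2$ and $\rho(\bar\lambda)<1$, then $r<1$.*

*Proof.* In (a) and (b) we take $n=k+2$ and list only the last two components.

(a) Take the eigenvalues $\lambda,L$ and $g=(1,1)$. As $L\to\infty$, both errors in (4.2) tend to $(\phi(\lambda)/\beta,0)$.

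(b) Take the eigenvalues $1/T,\,11/T$, together with $g=(1,2)$ and $\beta=e^{-20}$. Then $\bar\lambda=9/T$. As $T\to0$, we have $\phi(\mu/T)\to(1+e^{2\mu-20})^{-1}$. For $\mu=1,9,11$ these limits are $1.0000$, $0.8808$, $0.1192$ to four decimals. Therefore $\beta^2\|s_*-s^{\rm bsc}\|^2$ tends to a number below $1.06$, while $\beta^2\|s_*-s[g]\|^2$ tends to a number above $2.33$.

(c) For $\mu\ge1/2$ we have $1\le(1+2\beta\mu)\phi(\mu)\le1+\rho(\mu)$. Jensen's inequality for the convex function $(1+2\beta\mu)^{-1}$ gives

$$
\sum_{i>k}\phi(\lambda_i)g_i^2\ge\frac{\|\Pi g\|^2}{1+2\beta\bar\lambda}\ge\frac{\phi(\bar\lambda)\|\Pi g\|^2}{1+\rho(\bar\lambda)}>\tfrac12\phi(\bar\lambda)\|\Pi g\|^2.
$$

By (4.2), the difference of the squared errors is $\beta^{-2}\phi(\bar\lambda)\sum_{i>k}(2\phi(\lambda_i)-\phi(\bar\lambda))g_i^2$, which is positive. ∎

Part (b) contradicts [7, Thm. 3] as stated. The derivation of [7, eq. (4.39)] inserts a lower bound for a positive factor into a sum whose terms can be negative. Part (c) recovers the strict decrease for the time-continuous model problem with $T=1$ and $\gamma=1/2$.

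### 4.2. Augmenting the ROM by $g_\beta$

Up to the term $\rho$, the function $1/h$ is linear, and linear functions commute with the average that defines $\bar\lambda$. The vector $g_\beta$ is chosen to exploit this.

**Lemma 2.** *Let $a=g_\beta$, $\Pi a\ne0$, and $\psi=\rho/(h+\beta)$. Then*

$$
(s_*-s[g_\beta])_i=\big(\psi(\lambda_i)-\psi(\bar\lambda)\big)a_i,\qquad i>k.
$$

*Proof.* By (4.1),

$$
(h(\mu)+\beta)(\psi(\mu)-2\mu)=-(1+2\beta\mu). \tag{4.3}
$$

Hence $(s_*)_i=(\psi(\lambda_i)-2\lambda_i)a_i$. Let $x=(\psi(\bar\lambda)-2S)\Pi a$. Then $vv^Tx=(\psi(\bar\lambda)-2\bar\lambda)\Pi a$. Using (4.3) at $\mu=\bar\lambda$, we find

$$
(h(\bar\lambda)vv^T+\beta)x=-(1+2\beta\bar\lambda)\Pi a+2\beta(\bar\lambda-S)\Pi a=-\Pi g.
$$

Thus $\Pi s[g_\beta]=x$. ∎

**Theorem 3.** *Let $K=0$, $Q_T=M$, and $\lambda\ge1/2+1/T$. For all $\beta>0$, all $g$, and every index $i$,*

$$
|(s_*-s[g_\beta])_i|\le\frac{2\beta\lambda}{1+2\beta\lambda}\,\rho(\lambda)\,|(s_*-s^{\rm bsc})_i|, \tag{4.4}
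$$

$$
|(s_*-s[g_\beta])_i|\le\frac{\rho(\lambda)(1+\rho(\lambda))}{1+2\beta\lambda}\,|(s_*)_i|. \tag{4.5}
$$

*Consequently, both inequalities hold in the $M$-norm and in the $\nabla^2J$-norm.*

*Proof.* If $\Pi g=0$, the left-hand sides vanish. Otherwise let $a=g_\beta$.

On $[\lambda,\infty)$ the function $\mu\rho(\mu)$ is positive, and its logarithmic derivative is $1/\mu+1/(\mu-1/2)-2T\le0$. So $\mu\rho(\mu)$ and $\rho(\mu)$ decrease there, and

$$
0\le\psi(\mu)=\frac{2\mu\rho(\mu)}{1+\rho(\mu)+2\beta\mu}\le\frac{2\lambda\rho(\lambda)}{1+2\beta\lambda}=:\psi_*,\qquad\mu\ge\lambda.
$$

Lemma 2 gives $|(s_*-s[g_\beta])_i|\le\psi_*|a_i|$. Put

$$
\theta_i=\frac{1+2\beta\lambda_i}{1+\rho(\lambda_i)+2\beta\lambda_i}\ge\frac1{1+\rho(\lambda_i)}.
$$

Since $g_i=(1+2\beta\lambda_i)a_i$,

$$
|(s_*-s^{\rm bsc})_i|=\frac{(1+\rho(\lambda_i))\theta_i}{\beta}|a_i|\ge\frac{|a_i|}\beta,\qquad |(s_*)_i|=2\lambda_i\theta_i|a_i|\ge\frac{2\lambda|a_i|}{1+\rho(\lambda)}.
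$$

These estimates imply (4.4) and (4.5). Both norms are diagonal in our coordinates. ∎

The same idea gives a uniform factor for Hessian vector products, for which [7, Thm. 5] proves a strict decrease with $a=s$.

**Theorem 4.** *Under the assumptions of Theorem 3, let $s\in\mathbb R^n$ and $a_i=s_i/\lambda_i$ for $i>k$. Then, for every $i$,*

$$
|(Hs-H[a]s)_i|\le\rho(\lambda)\,|(Hs-H^{\rm bsc}s)_i|.
$$

*Proof.* We may assume $\Pi s\neq0$. Then $vv^Ts=\bar\lambda\Pi a$. For $i>k$ it follows that $2(H[a]s)_i=(1+\rho(\bar\lambda))a_i$, while $2(Hs)_i=(1+\rho(\lambda_i))a_i$ and $(H^{\rm bsc}s)_i=0$. Both $\rho(\bar\lambda)$ and $\rho(\lambda_i)$ lie in $[0,\rho(\lambda)]$. ∎

### 4.3. Example

Take $T=1$, $\kappa=0.1$, $\gamma=0.5$, and $b=0$, as in [7, sect. 7.1]. On every mesh,

$$
\lambda_1\ge0.3\pi^2+0.5>3.46,\qquad \lambda_{21}\ge1.8\pi^2+0.5>18.26.
$$

By (4.5), the relative error of $s[g_\beta]$ is below $6\cdot10^{-3}$ for $k=0$ and below $10^{-14}$ for $k=20$, for all $\beta$ and $g$.

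For orientation, [7, Table 1] corresponds to relative errors of about $74$ for $s^{\rm bsc}$ and $0.19$ for $s[g]$ at $k=20$. Those values come from an implicit Euler discretization. Our bounds concern the time-continuous problem in exact arithmetic.

## 5. Augmented ROM Hessians for nonsymmetric problems

We now assume that $S$ is positive definite and that (2.1) holds. The matrices $S$, $K$, and $Q_T$ need not commute. Define

$$
\Gamma=e^{\omega T}(1+\nu\sqrt T),\qquad C_0=2\Gamma\,(1+\tau/T+2\tau\omega)^{1/2},\qquad C_1=8\Gamma^3(1+\tau/T)^{1/2},
$$

$$
\varepsilon(\mu)=\nu\min\Big\{\frac{C_0}{\sqrt\mu},\,\frac{C_1}{\sqrt\beta\,\mu}\Big\}+\sqrt{1+2\tau\mu}\;e^{-\mu T}. \tag{5.1}
$$

The function $\sqrt\mu\,\varepsilon(\mu)$ is nonincreasing for $\mu\ge1/T$. On $(0,\infty)$ it is bounded by a constant $C_2$ that depends only on $\nu,\omega,\tau,T$.

Assumption (2.1) and the bound on $Q_T$ are inherited, with the same constants, by every projection onto orthonormal columns. We use this repeatedly.

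### 5.1. Basic ROM with an elliptic correction

We compare $H$ with the block diagonal matrix

$$
D=H^{\rm bsc}+(2S)^{-1}\Pi. \tag{5.2}
$$

The comparison rests on three standard energy estimates.

**Lemma 5.** *(a) If $x(t)=e^{-tA}x_0$ or $x(t)=e^{-tA^T}x_0$, then*

$$
\int_0^T\|x\|_S^2\,dt\le e^{2\omega T}\|x_0\|^2,\qquad\|x(t)\|_S\le\Gamma t^{-1/2}\|x_0\|\quad(0<t\le T).
$$

*(b) If $x'+Ax=-F$, then*

$$
T\|x(T)\|^2\le(1+2\omega T)\|x\|_{L^2}^2+\tfrac12\int_0^Tt\|F\|_{S^{-1}}^2\,dt.
$$

*If $F=0$, then also $\int_0^Tt\|x\|_S^2\,dt\le\frac12(1+2\omega T)\|x\|^2_{L^2}$.*

*(c) If $-p'+A^Tp=\zeta$ and $p(T)=0$, then $\|Sp\|_{L^2}$ and $\max_t\|p(t)\|_S$ are at most $\Gamma\|\zeta\|_{L^2}$.*

*Proof.* (a) Integrating $\frac{d}{dt}(e^{-2\omega t}\|x\|^2)+2e^{-2\omega t}\|x\|_S^2\le0$ gives the first bound. Next,

$$
\tfrac d{dt}\|x\|_S^2\le-2\|Sx\|^2+2\nu\|Sx\|\|x\|_S\le\tfrac12\nu^2\|x\|_S^2.
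$$

Therefore $\frac d{dt}(t\|x\|_S^2)\le(1+\nu^2T/2)\|x\|_S^2$, and integration gives the second bound.

(b) Integrate

$$
\tfrac d{dt}(t\|x\|^2)+2t\|x\|_S^2\le(1+2\omega T)\|x\|^2+2t\|F\|_{S^{-1}}\|x\|_S.
$$

For the first claim, also apply Young's inequality to the last term.

(c) Duhamel's formula, Minkowski's inequality, and (a) give

$$
\Big(\int_0^T\|p\|_S^2\,dt\Big)^{1/2}\le e^{\omega T}\int_0^T\|\zeta\|\,dt\le e^{\omega T}\sqrt T\,\|\zeta\|_{L^2}.
$$

Hence $\|\zeta-K^Tp\|_{L^2}\le\Gamma\|\zeta\|_{L^2}$. Squaring $-p'+Sp=\zeta-K^Tp$ and integrating over $(t,T)$ yields

$$
\|p(t)\|_S^2+\int_t^T\big(\|p'\|^2+\|Sp\|^2\big)\le\Gamma^2\|\zeta\|_{L^2}^2.\qquad∎
$$

**Lemma 6.** *For every $k$ we have $\chi^{-1}D\preceq H\preceq\chi D$, where*

$$
\chi=\tfrac12C_0^2\,\chi_0,\qquad \chi_0=1+\nu\lambda_1^{-1/2}+(2\lambda_1T)^{-1}.
$$

*Proof.* Let $G=(2S)^{-1}$ and $y(t)=e^{-tA}s$. With $p$ as in Lemma 5(c), we have $\int_0^Ty^T\zeta\,dt=s^Tp(0)$. Thus $\|y\|_{L^2}\le\Gamma\|s\|_{S^{-1}}$. Lemma 5(b) bounds $y(T)$, and we obtain $H\preceq\frac12C_0^2G$.

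For the lower bound, note that

$$
-\tfrac d{dt}\|y\|_G^2=\|y\|^2+y^TS^{-1}Ky\le(1+\nu\lambda_1^{-1/2})\|y\|^2.
$$

Integrating $-\frac d{dt}\big[(1-t/T)\|y\|_G^2\big]$ gives $\|s\|_G^2\le\chi_0\|y\|_{L^2}^2$. So $\chi_0^{-1}G\preceq H\preceq\frac12C_0^2G$.

The same argument applies to the system projected onto $V$, so $D$ obeys the same two bounds. Combining them proves the claim. ∎

The next theorem shows that the equivalence becomes tight as $\lambda$ grows.

**Theorem 7.** *If $\lambda T\ge1$ and $\varepsilon=\varepsilon(\lambda)<1$, then*

$$
(1-\varepsilon)^2(D+\beta)\preceq H+\beta\preceq(1+\varepsilon)^2(D+\beta). \tag{5.3}
$$

*This also holds for $\beta=0$, with the minimum in (5.1) replaced by its first entry.*

*Proof.* Fix $s$ and define

$$
y(t)=e^{-tA}s,\qquad u(t)=Ve^{-tV^TAV}V^Ts,\qquad w(t)=e^{-tS}\Pi s.
$$

Then $u(t)\perp w(t)$ and

$$
\|s\|_D^2=\|u\|_{L^2}^2+\|u(T)\|_{Q_T}^2+W^2,\qquad W^2:=\int_0^\infty\|w\|^2dt=\sum_{i>k}\frac{s_i^2}{2\lambda_i}.
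$$

Parts (a) and (b) of Lemma 5 apply to $u$ and $w$. The difference $z=y-u-w$ satisfies

$$
z'+Az=-F,\qquad z(0)=0,\qquad F=\Pi Ku+Kw.
$$

*Step 1: the trajectory error.* With $p$ as in Lemma 5(c), $\int_0^Tz^T\zeta\,dt=-\int_0^TF^Tp\,dt$. By (2.1),

$$
|p^TKw|\le\nu\|w\|\|p\|_S,\qquad|p^T\Pi Ku|\le\nu\min\{\lambda^{-1/2}\|u\|,\ \lambda^{-1}\|u\|_S\}\,\|Sp\|.
$$

We have $\int_0^\infty\|w\|\,dt\le\|s\|/\lambda$. By the Cauchy–Schwarz inequality with weight $e^{\lambda t}$, also

$$
\int_0^\infty\|w\|\,dt\le\lambda^{-1/2}\Big(\sum_{i>k}\frac{s_i^2}{2\lambda_i-\lambda}\Big)^{1/2}\le\sqrt{2/\lambda}\;W.
$$

We take the supremum over $\|\zeta\|_{L^2}=1$ and use $\|u\|_{L^2}+\sqrt2\,W\le\sqrt3\|s\|_D$ and Lemma 5(a). This gives

$$
\|z\|_{L^2}\le\sqrt3\,\Gamma\nu\lambda^{-1/2}\|s\|_D,\qquad\|z\|_{L^2}\le2\Gamma^2\nu\lambda^{-1}\|s\|. \tag{5.4}
$$

*Step 2: a first bound for $z(T)$.* For every $x$,

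$$
|F^Tx|\le\nu\|u\|_S\|\Pi x\|+\nu\|w\|\|x\|_S\le\nu\lambda^{-1/2}(\|u\|_S+\|w\|_S)\|x\|_S. \tag{5.5}
$$

Lemma 5(b), applied to $u$ and $w$, therefore gives

$$
\int_0^Tt\|F\|_{S^{-1}}^2dt\le\nu^2\lambda^{-1}(1+2\omega T)\|s\|_D^2.
$$

Applying the same lemma to $z$ and using (5.4), we obtain

$$
\|z(T)\|^2\le(1/T+2\omega)\big(3\Gamma^2+\tfrac12\big)\nu^2\lambda^{-1}\|s\|_D^2. \tag{5.6}
$$

*Step 3: a second bound for $z(T)$.* Let $\|\xi\|=1$ and $q(t)=e^{-tA^T}\xi$. Then $\xi^Tz(T)=-\int_0^TF(t)^Tq(T-t)\,dt$.

Write $E(t)=e^{-\lambda t}$ and $\varphi(t)=t^{-1/2}$, and let $*$ denote convolution over $(0,t)$. Lemma 5(a) gives $\|q\|_S\le\Gamma\varphi$ and $\|u\|_S\le\Gamma\varphi\|s\|$. Duhamel's formula for $q'+Sq=-K^Tq$ gives $\|\Pi q\|\le E+\nu\Gamma\,E*\varphi$. Since $\|w\|\le E\|s\|$, the first inequality in (5.5) yields

$$
\|z(T)\|\le\nu\big[2\Gamma(\varphi*E)(T)+\nu\Gamma^2(\varphi*\varphi*E)(T)\big]\|s\|.
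$$

As $\varphi*\varphi=\pi$, the triple convolution is at most $\pi/\lambda$. The functions $\varphi(t)$ and $E(T-t)$ are oppositely monotone, so Chebyshev's integral inequality gives $(\varphi*E)(T)\le2/(\lambda\sqrt T)$. With $\nu\sqrt T\le\Gamma$ we conclude that

$$
\|z(T)\|\le8\Gamma^3T^{-1/2}\nu\lambda^{-1}\|s\|. \tag{5.7}
$$

*Step 4: comparison of the norms.* In $L^2(0,\infty;\mathbb R^n)\times\mathbb R^n\times\mathbb R^n$, the elements

$$
\big(1_{(0,T)}y,\ Q_T^{1/2}y(T),\ \sqrt\beta s\big)\quad\text{and}\quad\big(1_{(0,T)}u+w,\ Q_T^{1/2}u(T),\ \sqrt\beta s\big)
$$

have norms $\|s\|_{H+\beta}$ and $\|s\|_{D+\beta}$. Their distance is at most

$$
\big(\|z\|_{L^2}^2+\tau\|z(T)\|^2\big)^{1/2}+\Big(\int_T^\infty\|w\|^2dt+\tau\|w(T)\|^2\Big)^{1/2}.
$$

By (5.4), (5.6), and (5.7), the first term is at most $\nu\min\{C_0\lambda^{-1/2}\|s\|_D,\ C_1\lambda^{-1}\|s\|\}$. The square of the second term equals

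$$
\sum_{i>k}(1+2\tau\lambda_i)e^{-2\lambda_iT}\frac{s_i^2}{2\lambda_i}\le(1+2\tau\lambda)e^{-2\lambda T}W^2,
$$

where we used $\lambda T\ge1$. Both $\|s\|_D$ and $\sqrt\beta\|s\|$ are at most $\|s\|_{D+\beta}$. So the distance is at most $\varepsilon\|s\|_{D+\beta}$, and the triangle inequality proves (5.3). ∎

### 5.2. Augmenting the ROM

The matrix $D$ has full rank and is not a ROM Hessian. The vector $g_\beta$ allows a ROM of size $k+1$ to reproduce its effect on the right-hand side $g$.

**Theorem 8.** *Let $S$ be positive definite, let (2.1) hold, and let $0\preceq Q_T\preceq\tau M$. For all $k<n$, $\beta>0$, and $g$,*

$$
\|s_*-s[g_\beta]\|_{\nabla^2J}\le C\lambda^{-1/2}\|s_*\|_{\nabla^2J}, \tag{5.8}
$$

*where $C=14\chi^2C_2$ depends only on $\nu,\omega,\tau,T$, and a lower bound for $\lambda_1$. If $\varepsilon(\lambda)\le1/7$, then*

$$
\|s_*-s[g_\beta]\|_{\nabla^2J}\le7\,\varepsilon(\lambda)\,\|s_*\|_{\nabla^2J}. \tag{5.9}
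$$

*Proof.* For symmetric positive definite $B,B_0$, let $\delta(B,B_0)=\|B_0^{1/2}B^{-1}B_0^{1/2}-I\|$. Then

$$
Bx=B_0x_0\quad\Longrightarrow\quad\|x-x_0\|_{B_0}\le\delta(B,B_0)\|x_0\|_{B_0}. \tag{5.10}
$$

Let $\delta=\delta(H+\beta,D+\beta)$. If $\varepsilon(\lambda)\le1/7$, then $\lambda T\ge\ln7>1$, and Theorem 7 applies. In any case, Lemma 6 gives $\delta\le\chi$. Hence

$$
\delta\le(1-\varepsilon(\lambda))^{-2}-1\le\tfrac{91}{36}\varepsilon(\lambda)\ \text{ if }\varepsilon(\lambda)\le\tfrac17,\qquad\delta\le7\chi\,\varepsilon(\lambda)\ \text{ always}. \tag{5.11}
$$

Let $s_0=-(D+\beta)^{-1}g$. By (5.10),

$$
\|s_*-s_0\|_{D+\beta}\le\delta\|s_0\|_{D+\beta}. \tag{5.12}
$$

If $\Pi g=0$, then $s[g_\beta]=s_0$, and the terms with $\bar\delta$ below are absent. Otherwise let $a=g_\beta$, let $U=[V,v]$ as in (2.3), and set

$$
D_U=H^{\rm bsc}+(2\bar\lambda)^{-1}vv^T.
$$

The system projected onto $U$ satisfies our assumptions, with $U^TSU=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\bar\lambda)$. Its matrices (2.2) and (5.2) are $U^TH[a]U$ and $U^TD_UU$. Both $H[a]$ and $D_U$ vanish on the orthogonal complement of the range of $U$. Consequently $\bar\delta=\delta(H[a]+\beta,D_U+\beta)$ satisfies (5.11) with $\bar\lambda$ in place of $\lambda$.

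By the choice of $a$, we have $\Pi s_0=-2S\Pi a$. Therefore

$$
(2\bar\lambda)^{-1}vv^Ts_0=-\Pi a=(2S)^{-1}\Pi s_0.
$$

So $D_Us_0=Ds_0$ and $(D_U+\beta)s_0=-g$. For $x=s[a]-s_0$, (5.10) now gives

$$
\|x\|_{D_U+\beta}\le\bar\delta\|s_0\|_{D_U+\beta}=\bar\delta\|s_0\|_{D+\beta}.
$$

We need this bound in the stronger norm of $D+\beta$. Since $\beta x=D_Us_0-H[a]s[a]$, the vector $x$ lies in the range of $U$. On this range, $D$ and $D_U$ define the same quadratic form except in the direction $v$, where

$$
v^TDv\le(2\lambda)^{-1}=(\bar\lambda/\lambda)\,v^TD_Uv.
$$

It follows that

$$
\|s[a]-s_0\|_{D+\beta}\le(\bar\lambda/\lambda)^{1/2}\,\bar\delta\,\|s_0\|_{D+\beta}. \tag{5.13}
$$

Suppose that $H+\beta\preceq c\,(D+\beta)$. Then

$$
\|s_0\|_{D+\beta}^2=g^T(D+\beta)^{-1}g\le c\,g^T(H+\beta)^{-1}g=c\,\|s_*\|_{\nabla^2J}^2.
$$

Together with (5.12) and (5.13), this gives

$$
\|s_*-s[a]\|_{\nabla^2J}\le c\,\big(\delta+(\bar\lambda/\lambda)^{1/2}\bar\delta\big)\|s_*\|_{\nabla^2J}.
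$$

The ratio $\bar\lambda/\lambda$ can be arbitrarily large, but $\bar\delta$ decays fast enough to compensate. For (5.8), take $c=\chi$ and use the second part of (5.11) with $\varepsilon(\mu)\le C_2\mu^{-1/2}$.

For (5.9), monotonicity gives $(\bar\lambda/\lambda)^{1/2}\varepsilon(\bar\lambda)\le\varepsilon(\lambda)\le1/7$. So the first part of (5.11) applies to both $\delta$ and $\bar\delta$. By Theorem 7 we may take $c=(8/7)^2$, and $2\cdot\frac{91}{36}\cdot\frac{64}{49}<7$. ∎

For the model problem, (3.1) and (5.8) give a relative error $O((k+1)^{-1/3})$, uniformly in $\beta$ and the mesh.

*Remark 9.* The basic ROM has no such uniform bound. Let $\varepsilon=\varepsilon(\lambda)\le1/7$ and $g=e_{k+1}$, so that $s^{\rm bsc}=-g/\beta$. Then

$$
\beta^{-1}-\|s_*\|_{\nabla^2J}^2=g^T(s_*-s^{\rm bsc})\le\|s_*\|_{\nabla^2J}\,\|s_*-s^{\rm bsc}\|_{\nabla^2J}.
$$

By (5.3), $\|s_*\|^2_{\nabla^2J}\le(1-\varepsilon)^{-2}(\beta+1/(2\lambda))^{-1}$. The relative error of $s^{\rm bsc}$ is therefore at least $(1-\varepsilon)^2/(2\beta\lambda)-2\varepsilon$.

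By (5.1), $\beta\lambda\varepsilon=O(\sqrt\beta)$ as $\beta\to0$, uniformly in $\lambda$. Thus, for small $\beta$, augmentation reduces the worst-case relative error by a factor $O(\sqrt\beta)$, uniformly over all $k$ with $\varepsilon(\lambda)\le1/7$.

### 5.3. Lower bounds

The following result allows the augmentation vector to depend on all data, including $s_*$.

**Theorem 10.** *There is an absolute constant $c_0>0$ with the following property. Fix $T>0$, $k\ge0$, and $\nu\ge0$. For all sufficiently large $\lambda$ there is a problem with $Q_T=M$, $\lambda_1\ge1$, $\lambda_{k+1}=\lambda$, and $\beta=1/\lambda$, satisfying (2.1) with $\omega=0$, such that for every $a\in\mathbb R^n$*

$$
\frac{\|s_*-s[a]\|}{\|s_*\|}\ge\begin{cases}c_0\,\rho(\lambda),&\nu=0,\\ c_0\,\nu\lambda^{-1/2},&\nu>0.\end{cases}
$$

*The same bound holds in the $\nabla^2J$-norm.*

*Proof.* Let $n=k+2$, $M=I$, $\sigma=\nu/\sqrt\lambda$, and

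$$
A=I_k\oplus\lambda B,\qquad B=\begin{pmatrix}1&\sigma\\-\sigma&2\end{pmatrix}.
$$

Let $S$ be the symmetric part of $A$. Then (2.1) holds. Choose $g$ so that $s_*=e_{k+1}+e_{k+2}$. The first $k$ components of $g$ and $s[a]$ vanish, and we drop them.

Let $S_0=\operatorname{diag}(1,2)$, $X_0=(2S_0)^{-1}$, and let $X$ be the trailing block of $\lambda H$. As $\lambda\to\infty$, we have $X=X_\infty+O(\lambda e^{-2\lambda T})$, where $B^TX_\infty+X_\infty B=I$. Solving this equation gives

$$
X_\infty=X_0-\frac{\sigma}{12+6\sigma^2}\begin{pmatrix}\sigma&1\\1&-\sigma/2\end{pmatrix}. \tag{5.14}
$$

In particular, $X\to X_0$. The trailing block of $\lambda\nabla^2J$ is $X+I$, which is uniformly well conditioned. It therefore suffices to treat the Euclidean norm.

For $s\in\mathbb R^2$, put

$$
p=-\lambda g-s,\qquad m=\frac{p^TS_0p}{p^Tp}\in[1,2],\qquad\Psi(s)=2p^TS_0p-\big(1+\rho(\lambda m)\big)p^Ts.
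$$

At $s=s_*$ we have $p=Xs_*\to(1/2,1/4)^T$. For large $\lambda$, then, $\|p\|\ge1/4$ on the ball $\|s-s_*\|\le1/4$. Also $\rho(\lambda m)$ and $\lambda\rho'(\lambda m)$ tend to zero uniformly for $m\in[1,2]$. So $\Psi$ is Lipschitz continuous on this ball, with an absolute constant $L$.

If $s[a]$ lies outside the ball, the claim holds for large $\lambda$. Otherwise, at $s=s[a]$ we have $p=\lambda H[a]s\ne0$, so the ROM has been augmented by a unit vector $v$. Since $v^TAv=v^TSv=\bar\lambda$,

$$
p=\lambda h(\bar\lambda)(v^Ts)v.
$$

Hence $\lambda m=\bar\lambda$ and $p^Tp=\lambda h(\bar\lambda)\,p^Ts$. By (4.1), this means $\Psi(s[a])=0$. Consequently,

$$
\|s[a]-s_*\|\ge|\Psi(s_*)|/L.
$$

At $s=s_*$ we have $m\to6/5$, so $\rho(\lambda m)=o(\rho(\lambda))$. Since also $2S_0p\to s_*$,

$$
\Psi(s_*)=(2S_0p)^T(X-X_0)s_*+o(\rho(\lambda))=(s_*+o(1))^T(X-X_0)s_*+o(\rho(\lambda)).
$$

If $\nu=0$, then $X-X_0=\operatorname{diag}(\rho(\lambda)/2,\rho(2\lambda)/4)$, and $\Psi(s_*)=(\frac12+o(1))\rho(\lambda)$. If $\nu>0$, then (5.14) gives $\Psi(s_*)=-(\frac16+o(1))\sigma$. ∎

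These lower bounds match (4.5) and (5.9) up to factors independent of $\lambda$.

## 6. Iterative methods

We first apply the new vector in the outer iteration described in [7, sect. 8] and [8]. Given $s^j$, let $g^j=\nabla J(s^j)$, form $g^j_\beta$ by (1.2), and set

$$
s^{j+1}=s^j-\big(H[g_\beta^j]+\beta\big)^{-1}g^j.
$$

Each step needs one full order gradient, one elliptic solve, and a ROM of size $k+1$.

**Corollary 11.** *Under the assumptions of Theorem 8, if $\varepsilon(\lambda)<1/7$, then*

$$
\|s^j-s_*\|_{\nabla^2J}\le(7\varepsilon(\lambda))^j\,\|s^0-s_*\|_{\nabla^2J}.
$$

*Under the assumptions of Theorem 3, the same holds with $\rho(\lambda)(1+\rho(\lambda))$ in place of $7\varepsilon(\lambda)$.*

*Proof.* The vector $s_*-s^j$ is the exact solution for the right-hand side $-g^j$. Apply (5.9) or (4.5). ∎

In the nonsymmetric experiments of [7, sect. 7.2], the conjugate gradient (CG) method failed when the augmentation changed between iterations. The matrix $D$ is fixed, so it can be used in the standard preconditioned method. It also allows any regularization matrix.

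**Corollary 12.** *Let $S$ be positive definite, let (2.1) hold, and let $R$ be any symmetric positive definite matrix, expressed in the coordinates of section 2. For every $k\geq0$, the CG iterates for $(H+R)s=-g$ with preconditioner $D+R$ satisfy*

$$
\|s^j-s_*\|_{H+R}\le2\eta^j\,\|s^0-s_*\|_{H+R},\qquad\eta=\frac{\chi-1}{\chi+1}.
$$

*If $\lambda T\ge1$ and $\varepsilon_0:=\nu C_0\lambda^{-1/2}+\sqrt{1+2\tau\lambda}\,e^{-\lambda T}<1$, one may take $\eta=\varepsilon_0$.*

*Proof.* Adding $R$ preserves the inequalities of Lemma 6 and those of Theorem 7 with $\beta=0$. The preconditioned condition number $\varkappa$ is thus at most $\chi^2$ in the first case and $(1+\varepsilon_0)^2/(1-\varepsilon_0)^2$ in the second. The CG error bound holds with $\eta=(\sqrt\varkappa-1)/(\sqrt\varkappa+1)$; see [4, Chap. 3]. ∎

For $R=\beta M$, applying the preconditioner requires one solve with $M+2\beta S$ and one $k\times k$ solve.

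## 7. Conclusions

Replacing $g$ by $(M+2\beta S)^{-1}Mg$ costs one elliptic solve and leaves the ROM size unchanged. For the decoupled problems of [7] with $\lambda_{k+1}\ge1/2+1/T$, it gives an error reduction factor that is exponentially small in $\lambda_{k+1}T$. For nonsymmetric problems with $S\succ0$ and (2.1), it gives a relative error $O(\lambda_{k+1}^{-1/2})$ in the Hessian norm. Both results are uniform in $\beta$ and the mesh, and no other single vector improves the worst-case order of the relative error.

The analysis has three limits. It requires $Q=M$, so partial observation is allowed only at the final time. It treats continuous time, and a time discretization changes the function $h$ on which (1.2) is based. Finally, the constants in section 5 grow with the strength of the advection. For the nonsymmetric examples of [7], the condition $\varepsilon(\lambda)\le1/7$ requires far larger $k$ than was used there, although (5.8) and the first bound of Corollary 12 hold for every $k$.
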